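# Interpolating Arithmetic Formulas Beyond the Read-Once Case

Claude

*Autonomous unpublished manuscript*

#### Abstract

We consider arithmetic formulas with addition, subtraction, multiplication, division and constants, with no bound on the depth, the fan-in, or the number of times a variable is read. A formula whose $s$ leaves are ratios of affine forms is *locally read-once* if the numerators and denominators of any $4\lfloor\log_2 s\rfloor+6$ leaves are linearly independent. We present a randomized parallel algorithm that exactly interpolates every such formula over sufficiently large fields. For $n$ variables, it takes $O(\log^3(n+s))$ steps with polynomially many processors (counting field operations and univariate root finding at unit cost), and its output has the minimum number of leaves. Any formula with $n=\Omega(\log s)$ becomes locally read-once, with high probability, when its leaves are randomly perturbed. We also treat formulas whose leaves are plain variables, repeated arbitrarily. For every skeleton and almost all choices of its fractional linear unary gates, we interpolate the formula over the rationals in randomized polynomial time.

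## 1 Introduction

To interpolate a formula is to find an equivalent formula by evaluating it at points of one's choice. No polynomial-time method is known for general arithmetic formulas.

Efficient methods exist for several restricted classes, such as sparse polynomials [BT88] and read-once determinants [AC+26]. Bshouty, Hancock and Hellerstein [BHH95] interpolate arithmetic read-once formulas (AROFs), with division, in randomized polynomial time. Bshouty and Cleve [BC98] do so in $O(\log^2 n)$ parallel steps. For read-once formulas without division there are deterministic algorithms [SV14, MV18], and Gupta, Saha and Thankey [GST23] handle, under a mild regularity condition, an unknown invertible change of variables. In these read-once results there are no more leaves than variables.

Algorithms for formulas with many more leaves restrict the form of the formula. They cover random multilinear formulas [GKL11] and non-degenerate homogeneous depth-three formulas [KS19], among others. The closest result is due to Gupta, Kayal and Qiao [GKQ14]. They interpolate complete binary trees with alternating layers of $+$ and $\times$ and random affine forms at the leaves.

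We present two algorithms that place no restriction on the tree. The first (Theorem 10) is a worst-case parallel algorithm for locally read-once formulas. The class captures all AROFs, but a member in $n$ variables may have $2^{\Omega(n)}$ leaves. It follows (Corollary 11) that an arbitrary formula in $\Omega(\log s)$ variables, with arbitrary internal constants, can be interpolated in polylogarithmic time once its leaves are slightly perturbed. This is a smoothed result in the sense of [ST04].

The second algorithm (Theorem 15) is sequential. It takes the formulas of [BHH95, BC98], in the normal form used there, and removes the read-once restriction altogether. For every skeleton, it succeeds whenever the constants lie outside a certain hypersurface.

Division is essential to both results. Affine leaves share the denominator $1$, so they are not independent in our sense, and generic unary gates are not affine. Thus our theorems do not subsume [GKQ14], and the worst case for general formulas remains open.

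The algorithm of [BC98] varies three leaves while the others stay fixed. This appears to be impossible when there are more leaves than variables. We accomplish it at the points where the formula evaluates to $0/0$, the value called ERROR in [BHH95, BC98]. Near a point where one leaf is $0/0$, that leaf takes every value while the others hardly move. Since ERROR propagates to the root, these points can be located for all leaves at once, however deep they lie. Special subvarieties have been used to expose hidden structure before, notably singular loci in [GKQ14] and subspaces of codimension two in [Si22].

The parallel algorithm is Monte Carlo, and makes its queries in four rounds. For AROFs themselves it is slower than that of [BC98].

## 2 Interpolation with queries

The target is a formula over a field $\mathcal K$ that computes a rational function $f(x_1,\dots,x_n)$. The algorithm is given $n$, the number $s\ge2$ of nonconstant leaves, and a membership oracle. The oracle returns $f(a)$ whenever the reduced denominator of $f$ is nonzero at $a$. We never rely on its other answers.

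In the parallel model, a field operation costs one step, and so does listing the roots in $\mathcal K$ of a univariate polynomial. Square roots are already necessary for AROFs [BHH95]. In a field of polynomial size, roots can be listed by parallel exhaustive search. Determinants, ranks and solutions of linear systems of polynomial size take $O(\log^2(n+s))$ steps [BGH82, M87].

Random field elements are drawn from a fixed sample set. A random point of a subspace is a random combination of a basis. We say that an event holds *with high probability* if it can fail only when a nonzero polynomial of polynomial degree vanishes at the random elements. We use polynomially many such events. By [Sch80], a sample set of size $(n+s)^{O(1)}$ makes them all hold with probability at least $7/8$.

## 3 Preliminaries

We use the basis of [BHH95], which consists of $+$, $\times$, and the unary gates
$$f_A(y)=\frac{ay+b}{cy+d},\qquad A=\begin{pmatrix}a&b\\c&d\end{pmatrix},\quad\det A\ne0.$$
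Subtraction, division and constants are absorbed into the unary gates. A formula is then a binary tree with leaves $1,\dots,s$, whose internal nodes (*gates*) are labeled $+$ or $\times$, and in which each node $v$ carries a nonsingular matrix $A_v$. The labeled tree without the matrices is the *skeleton*. We write $u\le v$ if $u$ is a descendant of $v$ or equals $v$, and $S_v$ for the set of leaves below $v$.

We keep numerators and denominators apart. Give leaf $j$ a pair of indeterminates $y_j=(p_j,q_j)^{\mathsf T}$, and define $T_v=(P_v,Q_v)^{\mathsf T}$ as follows. For a leaf, $T_j=A_jy_j$. For a gate $v$ with children $g$ and $h$,
$$T_v=A_v\begin{pmatrix}P_gP_h\\Q_gQ_h\end{pmatrix}\quad(\times),\qquad T_v=A_v\begin{pmatrix}P_gQ_h+Q_gP_h\\Q_gQ_h\end{pmatrix}\quad(+).$$
We call $P_v$ and $Q_v$ the *coordinates* of $v$, and omit the subscript at the root. A *member* of $v$ is a polynomial $c^{\mathsf T}T_v$, where $c$ is a nonzero constant vector. Put $\Delta_v(p,q)=pq$ for a $\times$ gate and $\Delta_v(p,q)=q^2$ for a $+$ gate.

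**Property 1**

1. If $u\le v$ then $T_v=M_{u,v}T_u$, where the $2\times2$ matrix $M_{u,v}$ does not involve the leaves of $u$, and
$$\det M_{u,v}=\gamma\prod_{u<w\le v}\Delta_w\big(T_{h(w)}\big).\tag{1}$$
Here $\gamma$ is a nonzero constant, and $h(w)$ is the child of $w$ that is off the path. We call the $h(w)$ the *side nodes* of the path.
2. A member of a gate has the form $T_h^{\mathsf T}CT_g$ with $C$ constant. Up to scalars, $C$ is singular only for $P_gP_h$ and $Q_gQ_h$ at a $\times$ gate, and only for $Q_gQ_h$ at a $+$ gate. These members are *special*, and the others are *ordinary*.
3. Suppose that, after a substitution, $T_v$ vanishes on an irreducible variety $Z$ but neither $T_g$ nor $T_h$ does. For a $\times$ gate, one of the pairs $(P_g,Q_h)$ and $(Q_g,P_h)$ vanishes on $Z$. For a $+$ gate, the pair $(Q_g,Q_h)$ does. In each case $P_v$ and $Q_v$ lie in the ideal generated by that pair.

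**Proof:** One gate multiplies $T_g$ by $A_v\left(\begin{smallmatrix}P_h&0\\0&Q_h\end{smallmatrix}\right)$ or by $A_v\left(\begin{smallmatrix}Q_h&P_h\\0&Q_h\end{smallmatrix}\right)$, which gives part 1. The matrix $C$ has the form $\left(\begin{smallmatrix}a&0\\0&b\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}0&a\\a&b\end{smallmatrix}\right)$, which gives part 2. Part 3 holds because a product vanishes on $Z$ only if one of its factors does. $\square$

In Sections 4 and 5, leaf $j$ computes $\ell_j/m_j$, where $\ell_j$ and $m_j$ are affine forms. We make them linear by introducing a variable $x_0$, and write $\Lambda_j=(\ell_j,m_j)^{\mathsf T}$. When we speak of $T_v$ or of a member *on* a vector space, we mean after the substitution $y_j=\Lambda_j$. Thus $f=P/Q$, where $P$ and $Q$ are forms of degree $s$ in $x=(x_0,\dots,x_n)$.

## 4 Independence of Leaves

In this section we work over the algebraic closure of $\mathcal K$. A set of leaves is *$r$-independent* on a space $W$ if, for every subset $J$ with $|J|\le r$, the $2|J|$ forms $\ell_j,m_j$ $(j\in J)$ are linearly independent on $W$. Let $L_J$ be the subspace of $W$ on which these forms vanish, and write $L_j$ for $L_{\{j\}}$. The leaves outside $J$ are then $(r-|J|)$-independent on $L_J$.

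Put $\lambda(v)=1+\lfloor\log_2|S_v|\rfloor$ and $\lambda=1+\lfloor\log_2s\rfloor$.

**Definition:** A formula is *locally read-once* if its leaves are $(4\lambda+2)$-independent on $\mathcal K^{n+1}$.

An AROF becomes locally read-once when each variable is replaced by a ratio of two new variables, a substitution that the algorithm can make itself. Replacing $\Lambda_j$ by $A_j\Lambda_j$ does not affect independence, so in this section we take $A_j=I$ at the leaves.

We need one observation. Let $N=\rho\Lambda_j$, where $\rho$ is a row vector of polynomials, and choose coordinates that include $\ell_j$ and $m_j$. The part of $N$ of degree one in these two coordinates is $\rho|_{L_j}\Lambda_j$. This has two consequences.

(a) If $\rho|_{L_j}\ne0$ then $N\ne0$.

(b) If $N=FF'$ and $F|_{L_j}\ne0$, then $F'|_{L_j}=0$, and so $F|_{L_j}$ divides both entries of $\rho|_{L_j}$.

The *heavy leaf* of $v$ is reached by always descending to the child with more leaves, with ties broken in a fixed way. Every side node $h$ of this path has $\lambda(h)\le\lambda(v)-1$. The halving argument below is modeled on the identity test of [SV15].

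**Lemma 1:** Suppose that the leaves of $v$ are $\lambda(v)$-independent on $W$, and let $N$ be a member of $v$. Then $N\ne0$ on $W$. Moreover, each nonconstant factor $F$ of $N$ on $W$ vanishes on $L_J$ for some $J\subseteq S_v$ with $|J|\le\lambda(v)$.

**Proof:** We use induction on $|S_v|$. Let $j$ be the heavy leaf and $M=M_{j,v}$, so that $N=c^{\mathsf T}M\Lambda_j$. The induction hypothesis applies on $L_j$ to every side node. By (1), $\det M\ne0$ on $L_j$, and (a) gives $N\ne0$.

If $F$ vanishes on $L_j$, take $J=\{j\}$. Otherwise $F|_{L_j}$ is a form of positive degree. By (b) it divides $c^{\mathsf T}M$. Multiplying by the adjugate of $M$ shows that it divides $\det M$ on $L_j$. By (1), one of its irreducible factors divides a member of a side node $h$. By induction, that factor vanishes on $L_{J'}\cap L_j$ for some $J'\subseteq S_h$ with $|J'|\le\lambda(v)-1$. Take $J=J'\cup\{j\}$. $\square$

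**Lemma 2:** The following hold on $W$ for any formula with at most $s$ leaves.

(i) If the leaves are $2\lambda$-independent, then members of nodes with disjoint leaf sets are coprime, and $P_v$ and $Q_v$ are coprime for every $v$.

(ii) If the leaves are $(2\lambda+1)$-independent, then no ordinary member has a linear factor.

Only the leaves below the nodes in question need satisfy the hypotheses.

**Proof:** For (i), let $g$ and $h$ have disjoint leaf sets. By Lemma 1, a nonconstant factor of a member of $g$ vanishes on some $L_J$ with $J\subseteq S_g$ and $|J|\le\lambda$. By Lemma 1 again, no member of $h$ vanishes on $L_J$. This proves the first claim.

If the second claim fails, take a lowest node $v$ for which $T_v$ vanishes on an irreducible hypersurface. This node is not a leaf, and Property 1(3) contradicts the first claim.

For (ii), suppose that a linear form $\alpha$ divides $T_h^{\mathsf T}CT_g=T_h^{\mathsf T}CM_{j,g}\Lambda_j$, where $C$ is nonsingular and $j$ is the heavy leaf of $g$. If $\alpha|_{L_j}\ne0$, then by (b) it divides $(\det M_{j,g})\,T_h$ on $L_j$. Since $P_h$ and $Q_h$ are coprime there, it divides $\det M_{j,g}$, and hence a member of a side node inside $g$. Lemma 1 applies to that member.

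Thus, whether or not $\alpha|_{L_j}=0$, the form $\alpha$ vanishes on $L_J$ for some $J\subseteq S_g$ with $|J|\le\lambda$. So $\alpha$ is a linear combination of the forms of at most $\lambda$ leaves of $g$. By symmetry the same holds for $h$, which contradicts independence. $\square$

We can now describe the largest subspaces on which the formula is $0/0$.

**Lemma 3:** Let the formula be locally read-once, and let $T$ vanish on a subspace $U$ of codimension two. Then $U$ is defined by two of the $2s$ forms $\ell_j,m_j$. Moreover, as a polynomial in $y_1,\dots,y_s$, $T$ becomes zero when the two corresponding indeterminates are set to zero.

**Proof:** Let $v$ be a lowest node such that $T_v$ vanishes on $U$. If $v$ is a leaf, then $U=L_v$ and we are done. Otherwise Property 1(3) gives coordinates $N_g$ and $N_h$ of the two children that vanish on $U$, with $P$ and $Q$ in the ideal $(N_g,N_h)$. It suffices to show that each of these is divisible by an indeterminate whose form vanishes on $U$. By symmetry we consider only $N_g$.

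If $N_g$ is a special member, it is a multiple of a product of coordinates of the children of $g$. One of these vanishes on $U$, and we pass to it. Repeating this, we reach either a coordinate of a leaf, as required, or an ordinary member $N$ that vanishes on $U$.

We exclude the second outcome. Since $N_h$ vanishes on $U$, Lemma 1 shows that the leaves of $h$ are not $\lambda$-independent on $U$. So some nonzero combination of the forms of a set $J\subseteq S_h$, with $|J|\le\lambda$, vanishes on $U$. Hence $U\cap L_J$ has codimension at most one in $L_J$. On $L_J$, therefore, $N$ is zero or has a linear factor. The leaves of $g$ are $(2\lambda+1)$-independent on $L_J$, so this contradicts Lemma 1 or Lemma 2(ii). $\square$

The leaves need not be unique, since $(\ell_1/m_1)(\ell_2/m_2)=(\ell_1/m_2)(\ell_2/m_1)$. The next lemma shows that any consistent choice will do.

**Lemma 4:** Partition the $2s$ indeterminates into pairs in such a way that $T$ becomes zero when any one pair is set to zero. Then some permutation of the indeterminates fixes $T$ and carries the pairs $\{p_j,q_j\}$ to the new pairs.

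**Proof:** Each monomial of $P$ or $Q$ is a product of $s$ distinct indeterminates and meets every new pair. It therefore contains exactly one indeterminate of each new pair, as it does of each old pair.

Put two indeterminates in the same class if they occur in the same monomials. Permutations within classes fix $T$. Both pairings match each class bijectively with the class that occurs in the complementary set of monomials. For each two complementary classes, permute one of them so that the two bijections agree. $\square$

## 5 Parallel Interpolation Algorithm

Throughout this section the target is locally read-once. The algorithm first finds the leaves, then the skeleton, and then the gates. We begin with a form of the Kaltofen–Trager method for separating numerator and denominator [KT90]. It uses only the coprimality of $P$ and $Q$.

Choose a random vector $w$. With high probability $Q(w)\ne0$, and we scale $T$ so that $Q(w)=1$. Then $Q(x+\tau w)$ is monic of degree $s$ in $\tau$. By Gauss's lemma, the resultant
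$$R(x)=\operatorname{Res}_\tau\big(P(x+\tau w),\,Q(x+\tau w)\big)$$
is a nonzero polynomial of degree at most $s^2$.

**Lemma 5:** For any given $x\in\mathcal K^{n+1}$, the values $P(x)$ and $Q(x)$ can be computed, with high probability, using one round of queries and $O(\log^2(n+s))$ steps.

**Proof:** Choose a random $z$, and consider $x'=x+\sigma z$ for $s+1$ distinct nonzero values of $\sigma$. For each $x'$, query $f$ at $x'+\tau w$ for $2s+1$ distinct values of $\tau$. With high probability $R(x')\ne0$, and $x_0$ and $Q$ are nonzero at all the query points.

Solve the linear system $p(\tau)=f(x'+\tau w)\,q(\tau)$, with $\deg p\le s$ and $q$ monic of degree $s$. A solution makes $p(\tau)Q(x'+\tau w)-q(\tau)P(x'+\tau w)$ vanish at $2s+1$ points, and hence identically. By coprimality, $p$ and $q$ are the restrictions of $P$ and $Q$. This gives $T(x')$. Finally, interpolate in $\sigma$ and set $\sigma=0$. $\square$

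### 5.1 Finding the Leaves

Write $M_j=M_{j,\mathrm{root}}A_j$ and $D_j=\det M_j$, so that $T=M_jy_j$.

**Algorithm FIND-LEAVES**

> 1. Choose random $z,z'$ and interpolate $P$ and $Q$ on the plane $z+\sigma z'+\tau w$.
> 2. Find their common zeros $(\sigma,\tau)\in\mathcal K^2$, by listing the roots $\sigma$ of $R(z+\sigma z')$ and then the roots $\tau$ of $Q$.
> 3. **in parallel for all** common zeros **do**
> compute the $2\times(n+1)$ Jacobian matrix of $T$ at that point;
> **if** it has rank two and $T$ vanishes at a random point of its kernel **then** list its row space.
> 4. Form a graph whose edges are the distinct listed spaces. The vertices are their one-dimensional pairwise intersections. Give an edge with fewer than two such endpoints new endpoints of its own.
> 5. Find a perfect matching, and output a basis of each matched space.

**Lemma 6:** Algorithm FIND-LEAVES takes $O(\log^2(n+s))$ steps and three rounds of queries. With high probability, provided that the matching routine succeeds, its output is the list of leaves of a formula for $T$, and these leaves are $(2\lambda+1)$-independent.

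**Proof:** With high probability $R(z)\ne0$, so step 2 examines at most $s^3$ points. Also, for each $j$, the vectors $\Lambda_j(z')$ and $\Lambda_j(w)$ are independent. The plane then meets $L_j$ in one point $\xi_j$, the projection of $z$ onto $L_j$ along $z'$ and $w$.

By (1) and Lemma 1, $D_j\ne0$ on $L_j$. Hence $D_j(\xi_j)\ne0$ with high probability. The Jacobian matrix at $\xi_j$, which is obtained by interpolation on lines, is $M_j(\xi_j)\Lambda_j$. So the span of $\ell_j$ and $m_j$ is listed.

With high probability, $T$ vanishes on every kernel that passes the test in step 3. By Lemma 3, each listed space is spanned by two of the $2s$ forms. Any four of these forms are independent, so two listed spaces can meet only in a shared form. The graph in step 4 is therefore a graph on the $2s$ forms, and the true leaves are a perfect matching in it. Some perfect matching is found in $O(\log^2s)$ steps by [MVV87].

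By Lemmas 3 and 4, the matched pairs are also the leaves of a formula for $T$. A different basis of a matched space only changes $A_j$. Finally, the forms of $2\lambda+1$ new leaves come from at most $4\lambda+2$ old leaves. $\square$

From now on, $\Lambda_1,\dots,\Lambda_s$ are the leaves that were found.

### 5.2 Determining the Skeleton from the Leaves

The following lemma takes the place of the three-way justifying assignments of [BHH95, BC98]. For a set $J$ of leaves and a point $x\in L_J$, the *view* of $J$ at $x$ is the multilinear map obtained from $T$ by setting $y_k=\Lambda_k(x)$ for $k\notin J$ and leaving the $y_j$ with $j\in J$ free.

**Lemma 7:** If $|J|\le3$, the view at any $x\in L_J$ can be computed with one round of queries. If $x\in L_J$ and the $y_j$ $(j\in J)$ are random, then with high probability $D_j\ne0$ for all $j\in J$.

**Proof:** Given values for the $y_j$, independence provides a vector $z$ with $\Lambda_j(z)=y_j$ for all $j\in J$. At the point $x+\varepsilon z$, leaf $j\in J$ receives the pair $\varepsilon y_j$. By multilinearity, the value of the view is the coefficient of $\varepsilon^{|J|}$ in $T(x+\varepsilon z)$, which Lemma 5 and interpolation supply.

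For the second claim, consider the space $(\mathcal K^2)^J\times L_J$, on which the leaves in $J$ read the first factor and the others read the second. The leaves are $(2\lambda-2)$-independent there, and $2\lambda-2\ge\lambda$. Now apply Lemma 1 and (1). $\square$

Let $u$ be a gate with parent $v$. The matrix $A_u$ is *collapsible* if $\Delta_v\circ A_u$ is proportional to $\Delta_u$. This is the notion of [BHH95, BC98]: either both gates are $\times$ and $A_u$ is diagonal or antidiagonal, or both are $+$ and $A_u$ is upper triangular. A collapsible matrix can be moved to the inputs of $u$, after which $u$ and $v$ merge into one gate of higher fan-in, with $T$ unchanged.

Merge gates until no collapsible matrix remains, and call the result the *collapsed skeleton*. Equation (1) still holds, with one factor for each child off the path. By associativity and commutativity, every binary refinement of the collapsed skeleton carries a formula for $T$.

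For distinct leaves $i,j,k$, take the view of $\{i,j,k\}$ at a random point, and give $y_i$ and $y_j$ random values. From the view we obtain $D_i$ and $D_j$ as quadratic forms in $y_k$. We say that $k$ *separates* $i$ from $j$ if these two forms are linearly independent.

**Algorithm FIND-SKELETON**

> **in parallel for all** distinct leaves $i,j$ **do**
> 1. $E(i,j)\leftarrow\{i\}\cup\{k:k\text{ separates }i\text{ from }j\}$
> 2. $E'(i,j)\leftarrow\bigcup_{i'\in E(i,j)}E(i',j)$
> 3. $H(i,j)\leftarrow E'(i,j)\cup E'(j,i)$
> 4. output the union of $H(i,j)$ with all sets $H(i',j')$ that meet it and are incomparable with it under inclusion.

**Lemma 8:** With high probability, the set output for $i,j$ is $S_v$, where $v=\operatorname{lca}(i,j)$ in the collapsed skeleton.

**Proof:** Let $u$ and $u'$ be the children of $v$ that contain $i$ and $j$. We first show that $H(i,j)=S_u\cup S_{u'}$.

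For any leaf $a\ne k$, the only factor of $D_a$ in (1) that involves $y_k$ comes from the child of $\operatorname{lca}(a,k)$ containing $k$. If $k\notin S_u\cup S_{u'}$, this factor is the same for all $a\in S_u\cup S_{u'}$. So $k$ separates no two such leaves, and $H(i,j)\subseteq S_u\cup S_{u'}$.

Now suppose that $\operatorname{lca}(a,k)=u$. Let $Y=A_u^{-1}T_u$, regarded as a linear function of $y_k$ in the view of $\{a,j,k\}$. It is invertible because $D_k\ne0$. Up to nonzero scalars,
$$D_a=\Delta_u(Y)\qquad\text{and}\qquad D_j=\Delta_v(A_uY).$$
The first equality holds because $\Delta_u(Y)$ is the product of $\Delta_u(T_h)$ over the children $h$ of $u$. Since $A_u$ is not collapsible, $k$ separates $a$ from $j$.

Thus, if $u$ is a gate, $E(i,j)$ contains all leaves of $u$ outside the child containing $i$. For any such leaf $i'$, the set $E(i',j)$ contains the leaves of the remaining child. Hence $S_u\subseteq E'(i,j)$, which is also true when $u$ is a leaf. By symmetry, $H(i,j)=S_u\cup S_{u'}$.

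A set $H(i',j')$ that arises from a gate other than $v$ contains this set, is contained in it, or is disjoint from it. The sets that arise from $v$ supply the leaves of all its other children. $\square$

Ordering the sets $S_v$ by inclusion gives the tree of the collapsed skeleton. We fix an arbitrary binary refinement of it.

### 5.3 Determining the Gates from the Skeleton

The recursion of [BC98] fixes whole subformulas to constants, which we cannot do. Instead we recover an entire path at once by factoring a matrix polynomial. The factorization is the classical one determined by a coprime splitting of the determinant (see [GLR82]).

For each gate we shall find a bilinear map $\mathcal K^2\times\mathcal K^2\to\mathcal K^2$. Starting from $T'_j=y_j$, these maps will compute pairs $T'_v=(P'_v,Q'_v)^{\mathsf T}=G_vT_v$, with $G_v$ constant and nonsingular, and with $G_{\mathrm{root}}=I$. A node is *solved* once this has been done throughout its subtree.

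Partition the tree into heavy paths by joining each gate to its heavier child. Consider one such path, with leaf $i$, gates $v_1<\dots<v_m$, and side nodes $h_1,\dots,h_m$.

**Lemma 9:** If $h_1,\dots,h_m$ are solved, then with high probability $v_m$ can be solved in $O(\log^2(n+s))$ steps.

**Proof:** A solved node can be evaluated in $O(\log^2s)$ steps by multiplying matrices along its heavy paths. We carry out the following three computations for all $t$ in parallel.

*The determinants.* Put $\Delta'_t=\Delta_{v_t}\circ G_{h_t}^{-1}$. Choose $j\in S_{h_t}$, and take the view of $\{i,j\}$ at a random point. At this point $T'_{h_t}=By_j$ for a matrix $B$ that we can compute. By Lemma 7, $B$ is nonsingular, and $D_i$ is a nonzero multiple of $\Delta'_t(By_j)$. This determines $\Delta'_t$ up to a scalar.

*The partial products.* Restrict to a random line $x'+\tau x''$ in $L_i$. Views of $\{i\}$ give the matrix polynomial $M=M_i$ on this line. Write
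$$M=U_t\Pi_t,\qquad \Pi_t=M_{i,v_t}A_i,\qquad U_t=M_{v_t,\mathrm{root}}.$$
The entries of $\Pi_t$ have degree at most $e_t=|S_{v_t}|-1$. Its determinant is a nonzero multiple of the known polynomial $d_t=\prod_{r\le t}\Delta'_r(T'_{h_r})$.

Lemmas 1 and 2(i) apply on $L_i$, and coprime forms have a nonzero resultant on a general line. So, with high probability:

- the coefficient $\Pi_t(x'')$ of $\tau^{e_t}$ is nonsingular;
- $\det U_t$ is coprime to $d_t$;
- $P'_{h_t}$ and $Q'_{h_t}$ are linearly independent on the line.

Consider the linear system, for a row vector $\rho(\tau)$ of degree at most $e_t$,
$$\rho\cdot\operatorname{adj}M\equiv0\pmod{d_t}.\tag{2}$$
We have $\operatorname{adj}M=\operatorname{adj}\Pi_t\cdot\operatorname{adj}U_t$, and $\operatorname{adj}U_t$ is invertible modulo $d_t$. So (2) says that $d_t$ divides $\rho\operatorname{adj}\Pi_t$, that is, $\rho=\sigma\Pi_t$ for a polynomial row vector $\sigma$. Since the leading coefficient of $\Pi_t$ is nonsingular, $\sigma$ must be constant.

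A basis of the solutions of (2) therefore forms a matrix $\Pi'_t=G_{v_t}\Pi_t$, with $G_{v_t}$ constant and nonsingular. If $v_t$ is the root, we take $\Pi'_t=M$. Put $\Pi'_0=I$.

*The gates.* Solve for constant matrices $X$ and $Y$ such that
$$\Pi'_t=\big(P'_{h_t}X+Q'_{h_t}Y\big)\,\Pi'_{t-1}.$$
The true gate, written in the bases given by the matrices $G$, is a solution. It is the only one, because $\det\Pi'_{t-1}\ne0$ and $P'_{h_t},Q'_{h_t}$ are independent. Hence the bilinear map found gives $T'_{v_t}=G_{v_t}T_{v_t}$ identically in $y_1,\dots,y_s$. $\square$

**Theorem 10:** There is a constant $c$ such that the following holds over every field with at least $(n+s)^c$ elements. Every locally read-once formula with $n$ variables and $s$ leaves can be interpolated, with probability at least $3/4$, in $O(\log^3(n+s))$ parallel steps, with polynomially many processors and four rounds of queries. The output has $s$ leaves, and no equivalent formula whose leaves are ratios of affine forms has fewer.

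**Proof:** Apply Lemmas 6 and 8, repeating the matching routine in parallel so that it fails with probability at most $1/8$. Then apply Lemma 9 to the heavy paths from the bottom up. There are at most $\lambda$ stages, since a side node has at most half the leaves of its parent. The views for all triples and pairs, and for one line in each $L_i$, can be requested together in the fourth round of queries.

It remains to express each bilinear gate in the basis of Section 3. Its determinant with respect to either input is a quadratic form in the other input, with roots in $\mathcal K\cup\{\infty\}$. Change bases so that both of these forms become multiples of $pq$, or both become multiples of $q^2$. After a possible swap or scaling on one input, the outputs span $\{pp',qq'\}$ or $\{pq'+qp',qq'\}$. So the gate is a $\times$ or a $+$, with unary gates on its wires.

Finally, $P$ and $Q$ are coprime of degree $s$ by Lemma 2, whereas a formula with $s'$ leaves computes a ratio of forms of degree $s'$. $\square$

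**Corollary 11:** Fix any skeleton with $s$ leaves and any unary gates, and put $r=4\lfloor\log_2s\rfloor+6$. Draw every coefficient of every $\ell_j$ and $m_j$ independently and uniformly from its own arbitrary set of $N\ge2$ field elements. Then the formula is locally read-once, and Theorem 10 applies, except with probability at most $s^rN^{2r-n-1}$.

**Proof:** A subspace of dimension $d$ projects injectively onto some $d$ coordinates, so it contains a random form with probability at most $N^{d-n-1}$. Sum this over $d<2r$, and over the at most $s^r$ sets of $\min(r,s)$ leaves. $\square$

The failure probability is at most $1/N$ when $N\ge s$ and $n\ge3r$. When $n$ exceeds a suitable multiple of $\log^2s$, one random bit per coefficient suffices. For example, we may take any rational formula, write its leaves as $x_i/x_0$, and add $\pm\varepsilon$ to every coefficient of these forms.

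## 6 Formulas with Variables at the Leaves

We now let each leaf be one of the variables $x_1,\dots,x_n$, with arbitrary repetition, and regard these labels as part of the skeleton. We may assume that $n\ge3$. Let $\theta$ be the list of entries of all the matrices $A_v$. The plan is to recognize the top gate from the members that factor, and then to recurse.

### 6.1 Determining the Reducible Members

Represent $x_i$ by a pair $X_i$ of homogeneous coordinates, and put $y_j=X_i$ when leaf $j$ is labeled $x_i$. Members become multihomogeneous forms on $\mathcal X=(\mathbb P^1)^n$. The *variables of* a node are those that label its leaves.

For now we work over $\mathbb C$, and take $\theta$ *generic*, meaning algebraically independent over $\mathbb Q$. We use Bertini's theorems in characteristic zero [J83]:

- A generic member of a linear system on a smooth variety is smooth outside the base locus.
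- An irreducible form stays irreducible under a generic linear substitution in three or more variables.

Call a nonempty variety $Z\subseteq\mathcal X$ *independent of* a node $u$ if it is defined over an algebraically closed field over which the matrices in the subtree of $u$ are generic. Then

$(*)$ neither coordinate of $u$ vanishes identically on $Z$.

Indeed, at a point of $Z$ over that field, each coordinate is a nonzero polynomial in those matrices, since the leaf matrices can produce arbitrary leaf values.

Let $B_v$ be the zero set of $T_v$, and let $f_v:\mathcal X\setminus B_v\to\mathbb P^1$ be the function computed at $v$. At a point outside $B_v$, call a node $u<v$ with parent $w$ *blocking* if $\Delta_w(T_u)=0$. Call a leaf *live* if no side node on its path to $v$ is blocking. By (1), a leaf is live exactly when the derivative of the output with respect to that leaf is nonzero.

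**Lemma 12:** Let $I$ be a set of variables and $\mathcal B$ a set of nodes. Consider the points outside $B_v$ at which the set of blocking nodes is $\mathcal B$ and the derivatives of $f_v$ in all variables of $I$ vanish. They form a set of codimension at least $|\mathcal B|+r$, where $r$ is the number of variables in $I$ that label a live leaf.

**Proof:** Keep the gate matrices fixed, fix a point $\xi\in\mathcal X$, and let the leaf matrices vary. The values of the leaves at $\xi$, and their nonzero derivatives, then vary freely and independently.

Impose the blocking conditions on the leaf values one at a time, descendants before ancestors. The condition for $u$ says that $T_u\ne0$ and that a coordinate of $u$ vanishes. The earlier conditions do not involve $A_u$, so that coordinate is a generic member of $u$ relative to them. Hence each condition lowers the dimension.

Given the leaf values, each of the $r$ variables imposes a nontrivial linear condition on the derivatives of its own leaves, by the chain rule. These conditions involve disjoint sets of unknowns. So the relevant pairs, consisting of $\xi$ and the leaf matrices, have codimension at least $|\mathcal B|+r$. The same bound holds in the fiber over generic leaf matrices. $\square$

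A *flat* for two distinct variables $x,x'$ is a set $\{x=a,\ x'=a'\}$, where $a,a'\in\mathbb P^1$.

**Lemma 13:** For generic $\theta$, the following hold.

(i) $P_v$ and $Q_v$ are coprime. If $v$ has at least two variables, they are irreducible.

(ii) If $g$ and $h$ are siblings, and one of them has a variable other than $x$ and $x'$, then a coordinate of $g$ and a coordinate of $h$ never vanish on the same flat for $x,x'$.

(iii) If $v$ has at least three variables, and each child has at least two, then every ordinary member of $v$ is irreducible.

(iv) If $v$ has at least two variables other than $x_i$, and each child has at least one of them, then no member of $v$ is divisible by a linear form in $X_i$.

**Proof:** Coprimality follows from Property 1(3) and $(*)$, because a component of the zero set of a coordinate of one child is independent of the other child. So the components of $B_v$ have codimension two.

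Next, suppose that a member with at least two variables factors as $N_1N_2$, with both factors nonconstant. We can pick distinct variables $x$ and $x'$ in which $N_1$ and $N_2$, respectively, have positive degree. The two factors then have a common zero on the corresponding $\mathbb P^1\times\mathbb P^1$. Hence *a reducible member is singular along a variety of codimension at most two.*

We determine which members can be singular along a component $Z$ of $B_v$. Let $w\le v$ be a lowest node with $T_w=0$ on $Z$. It is a gate, and $Z$ is a component of the common zeros of the two coordinates given by Property 1(3). By Bertini's theorem, these have independent differentials at a general point of $Z$. Also $Z$ is independent of the side nodes above $w$, so $M_{w,v}$ is nonsingular at that point.

If $w$ is a $\times$ gate, then $dT_w$ has rank two there, and no member of $v$ is singular along $Z$. If $w$ is a $+$ gate, then the image of $dT_w$ is spanned by $A_w(1,0)^{\mathsf T}$. In this case $c^{\mathsf T}T_v$ is singular along $Z$ only if
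$$c^{\mathsf T}\varphi=0\ \text{ on }Z,\qquad\text{where }\varphi=M_{w,v}A_w(1,0)^{\mathsf T}.\tag{3}$$
Up to scalars, at most one member satisfies (3), and it is special if $w=v$.

(i) Since $A_v$ is generic, each coordinate of $v$ is a generic member. It is smooth outside $B_v$, and at a general point of each component of $B_v$. So it is irreducible.

(ii) Say that $g$ has a third variable. If this is its only variable, a coordinate of $g$ vanishes on no flat for $x,x'$. Otherwise the coordinate is irreducible. It then vanishes on only finitely many such flats, since infinitely many would give it a factor in $x$ and $x'$ alone. These flats are independent of $h$, and $(*)$ applies.

(iii) Suppose that an ordinary member is singular along an irreducible variety $Z$ of codimension at most two.

Assume first that $Z\not\subseteq B_v$. Then $df_v=0$ at a general point of $Z$. Neither child of $v$ is blocking there, since otherwise the member that vanishes would be special. We apply Lemma 12 with $I$ the set of all variables.

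- If no node is blocking, then $r\ge3$.
- If one node is blocking, all the leaves of one child are live, so $r\ge2$.
- If two nodes are blocking, some child contains at most one of them. It has a live leaf (any leaf below that blocking node, if there is one), so $r\ge1$.

Thus $|\mathcal B|+r\ge3$ always, a contradiction.

So $Z$ is a component of $B_v$, and (3) holds with $w<v$. The vector $\varphi$ is the formula at $v$ with $w$ replaced by a constant. It includes a whole child of $v$, so it has at least two variables.

One of these variables is nonconstant on $Z$. For otherwise $\varphi$ has exactly two variables and $Z$ is a flat for them. A third variable then occurs below $w$, contrary to (ii).

Choose points $\xi,\xi'\in Z$ that differ in this variable and are algebraic over the matrices strictly below $w$. Then $\det(\varphi(\xi),\varphi(\xi'))$ is a nonzero polynomial in the remaining matrices. To see this, keep one leaf of $\varphi$ labeled by that variable, and use matrices of rank one to give its other leaves general constant values. By (1), $\varphi$ becomes an invertible fractional linear function of the leaf that was kept. Hence $\varphi(\xi)$ and $\varphi(\xi')$ are independent for generic $\theta$, which contradicts (3).

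(iv) Such a factor would make $f_v$ constant on a hypersurface $\{x_i=a\}$. The derivatives in all other variables would vanish there. We apply Lemma 12 with $I$ the set of those variables. If no node is blocking, then $r\ge2$. If one node is blocking, all the leaves of one child are live, so $r\ge1$. The codimension is therefore at least two, a contradiction. $\square$

### 6.2 Determining a Formula from a Six-Variable Restriction

Substitute $X_i=(\ell_i,m_i)$, where the $\ell_i$ and $m_i$ are now linear forms of our own choice in six new variables. Let $\eta$ be the list of their coefficients. Members become forms with $O(s^5)$ coefficients, which we store explicitly. Let $V_v$ be the span of $P_v$ and $Q_v$ after this restriction. A flat for $x_i,x_j$ now means a subspace $\{\alpha=\beta=0\}$, where $\alpha\in\langle\ell_i,m_i\rangle$ and $\beta\in\langle\ell_j,m_j\rangle$ are nonzero.

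**Lemma 14:** For generic $(\theta,\eta)$, Lemma 13 remains true after the restriction. The irreducibility in (i) persists when the last three new variables are set to zero. Moreover, a coordinate of $v$ lies in $\mathbb C[\ell_i,m_i,\ell_j,m_j]$ only if $v$ has no variable other than $x_i$ and $x_j$.

**Proof:** A generic restriction preserves coprimality. Split $\eta$ into $\eta_1$ and $\eta_2$, the coefficients of the first three and the last three new variables, and let $v$ have at least two variables. By Bertini's theorem, the coordinates of $v$ stay irreducible under $\eta_1$.

Being reducible or zero is a closed condition. So, up to scalars, only finitely many members of $v$ fail to be irreducible under $\eta_1$. These members are algebraic over $\mathbb Q(\theta,\eta_1)$, and so their irreducible factors stay irreducible under $\eta_2$. A form that is irreducible on a subspace is itself irreducible. Hence every irreducible factor of every member of $v$ stays irreducible under $\eta$.

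This gives (i) and (iii). It also gives (iv), since a linear factor of a multihomogeneous form involves a single pair, and different pairs restrict to independent forms.

For the last claim, take two general points at which $\ell_i,m_i,\ell_j,m_j$ agree. Every other pair takes generic and independent values at these points. So a nonzero form of positive degree in another pair takes different values at them. With this claim, the proof of (ii) applies unchanged. $\square$

The following procedure receives $V=V_v$, and returns a formula in $x_1,\dots,x_n$ for the ratio of a basis of $V$. A change of basis costs one unary gate.

**Algorithm SPLIT**$(V)$

> 1. **if** $V\subseteq\mathbb Q[\ell_i,m_i,\ell_j,m_j]$ for some $i\ne j$ **then**
> write the basis in these four forms, and return the resulting ratio of polynomials in $x_i$ and $x_j$.
> 2. **for all** $i$ **do**
> find the space $V'$ of forms of least degree in the span of $V$ over the field $\mathbb Q(\ell_i,m_i)$;
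> **if** that degree is smaller than the degree of $V$ **then** call SPLIT$(V')$, express $V$ in terms of $V'$ and $x_i$, and return.
> 3. Find and factor the reducible members of $V$. From them determine the type of $v$ and the spaces $V_g$ and $V_h$ of its children. Call SPLIT on both, and combine the results.

**Theorem 15:** There is a randomized algorithm with the following property. For every skeleton with $s$ leaves labeled by $n$ variables, there is a nonzero polynomial $\Phi$ of degree $2^{(n+s)^{O(1)}}$ such that, for all rational $\theta$ with $\Phi(\theta)\ne0$, the algorithm interpolates the formula with probability at least $3/4$. It outputs a formula of size $O(s^2)$, in time polynomial in $n$, $s$ and the bit length of $\theta$.

**Proof:** Suppose first that $(\theta,\eta)$ is a rational point at which the conclusions of Lemma 14 hold, the matrices $A_v$ are nonsingular, and any two pairs $(\ell_i,m_i)$ are independent. Lemma 5 and dense interpolation give $V_{\mathrm{root}}$. We show that every call of SPLIT receives the space of a true node $v$ and handles it correctly.

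*Step 1* applies exactly when $v$ has at most two variables. The four forms are independent, so the expression found is the true one. It has size $O(|S_v|^2)$.

*Step 2.* Now $v$ has at least three variables. Starting at $v$, as long as the current node has a child whose only variable is $x_i$, move to the other child. We stop at a node $g$ that satisfies the hypothesis of Lemma 13(iv). The matrix $M_{g,v}$ is nonsingular and depends only on $X_i$. So $V_v$ and $V_g$ have the same span over $\mathbb Q(\ell_i,m_i)$.

Let $N$ be a form in this span. Write $cN=aP_g+bQ_g$, where $a,b,c$ are forms in $\ell_i,m_i$ with no common factor. If $c$ had a linear factor $\alpha$ over $\mathbb C$, then reducing modulo $\alpha$ would show that $\alpha$ divides a member of $g$, contrary to (iv). So $c$ is constant, and $V'=V_g$. The same argument shows that $P_g$ and $Q_g$ are independent over $\mathbb Q(\ell_i,m_i)$.

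The degree therefore drops exactly when $v$ has a child whose only variable is $x_i$. To compute $V'$, regard forms as vectors of coefficients in $\mathbb Q[\ell_i,m_i]$. Membership of $N$ in the span is then the vanishing of $3\times3$ minors, which is a linear condition on $N$.

Another linear system gives the unique matrix that relates the two bases. Thus $f_v=(af_g+b)/(cf_g+d)$, where $a,b,c,d$ are polynomials in $x_i$ of degree at most $|S_v|-|S_g|$. If $c\ne0$, we write this as
$$f_v=\frac ac+\frac{b-ad/c}{cf_g+d}.$$
In either case $f_g$ is used once, with $O(|S_v|-|S_g|)$ further operations.

*Step 3.* Now each child has at least two variables. By (i) and (iii), the reducible members are exactly the special ones, and each has two irreducible factors. There is one such member for a $+$ gate, and there are two for a $\times$ gate.

To find them we use Ruppert's criterion [R86]. In characteristic zero, a ternary form of degree $d$ is absolutely irreducible if and only if an explicit matrix of size $O(d^2)$, linear in the coefficients of the form, has full column rank. Apply this to $c^{\mathsf T}T_v$ with the last three variables set to zero. By Lemma 14, some maximal minor is a nonzero form in $c$, and Gaussian elimination finds one. Its rational roots include the special members. We factor all these candidates in six variables by [K85].

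For a $+$ gate we obtain $Q_g$ and $Q_h$. Take any other member $N$, and solve $N=XQ_h+YQ_g$ in forms of the appropriate degrees. The forms $Q_g$ and $Q_h$ are coprime, because $P_v$ and $Q_v$ are. So every solution has $\langle X,Q_g\rangle=V_g$ and $\langle Y,Q_h\rangle=V_h$.

For a $\times$ gate we obtain the factors of $P_gP_h$ and of $Q_gQ_h$, and must pair them. The subtree of $g$ contains a lowest gate with two variables. Its children have one variable each, and roots of suitable coordinates of these children give a flat on which $P_g=Q_g=0$. By (ii), $P_g$ and $Q_h$ vanish on no common flat. So we pair two factors when they vanish on a common flat. For each two variables, this test is a system of equations on $\mathbb P^1\times\mathbb P^1$. The effective Nullstellensatz [Ko88] reduces it to linear systems of polynomial size.

There are fewer than $2s$ calls, and the total size of the output is $O(s^2)$. We keep each space in reduced echelon form. Its bit length is then polynomial, since the space is $V_v$ for a node of the target. So the running time is polynomial.

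It remains to remove the supposition. Each assumption about $(\theta,\eta)$ says that a certain system of equations and inequations has no complex solution. The unknowns are such things as a member, the coefficients of two factors, or a flat. There are polynomially many systems, each with polynomially many unknowns and of polynomial degree. By Lemma 14, none is solvable at a generic point. So the set of bad $(\theta,\eta)$ is not Zariski dense.

By the Bézout inequality, and because projection does not increase degree [H83], the bad set lies in the zero set of a nonzero polynomial $\Psi(\theta,\eta)$ of degree $2^{(n+s)^{O(1)}}$. Let $\Phi(\theta)$ be a nonzero coefficient of $\Psi$, regarded as a polynomial in $\eta$. If $\Phi(\theta)\ne0$, then random integers $\eta$ of polynomial length satisfy $\Psi(\theta,\eta)\ne0$ with probability at least $7/8$ [Sch80]. $\square$

In particular, take any formula over $\mathbb Q$, written in the basis of Section 3. Perturb each entry of each $A_v$ independently by a small random number with polynomially many bits. By [Sch80], Theorem 15 applies to the result except with probability $2^{-s}$.
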